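\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Eval}{\textsc{Eval}}
\newcommand{\conv}{\mathrm{conv}\,}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{Robust recoverable matroid problems under budgeted uncertainty with pairwise correlations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust recoverable 0-1 problems in which the deviations of the second stage costs share a budget and are also tied together by correlation constraints, each involving two deviations. For every matroid, every recovery parameter and any number of such constraints, we approximate the problem within an absolute (very large) constant in expected polynomial time. No ratio below $\eu/(\eu-1)$ is possible unless P=NP, even for the selection problem. Neither assumption can be dropped: every constant ratio is NP-hard to achieve if a constraint may involve three deviations, or if matroid bases are replaced with paths or assignments. The algorithm is based on a new rounding theorem for matroid bases whose elements compete for shared capacities.
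\end{abstract}

\section{Introduction}

Uncertain costs seldom move independently. Two links of a network may be leased from the same provider, so that a rise in one price forces a comparable rise in the other. Hradovich, Kasperski and Zieli\'nski~\cite{HKZ19} allow for this in their model of robust recoverable 0-1 optimization. An adversary distributes a budget among the cost deviations $\delta_i$, which must satisfy some further linear constraints. To express correlation, they suggest constraints of the form
\begin{equation}\label{corr}
\beta_{ij}\delta_i\le\delta_j\le\gamma_{ij}\delta_i .
\end{equation}
Their analysis makes no use of this form, and they leave the complexity of even the selection problem under their general uncertainty set open. We ask how much harder the constraints~(\ref{corr}) make the problem. Is a correlated budget as hard as an arbitrary polyhedron, or does it keep some of the tractability of a plain budget?

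With a plain continuous budget, the recoverable selection problem is polynomially solvable~\cite{CGKZ18}. The approximation ratios given for the spanning tree problem in~\cite{HKZ17}, and for general problems in~\cite{HKZ19}, depend on the instance. For single-stage problems, Elbassioni~\cite{E19} loses only a constant factor when the deviations satisfy a fixed number of constraints with nonnegative coefficients. The constraints~(\ref{corr}) have coefficients of both signs and their number is unbounded. To our knowledge, no constant ratio was known for them, even for the selection problem without recovery.

We show that for matroids the borderline lies between two and three variables per constraint. With two variables there is a constant factor approximation algorithm (Theorem~\ref{main}), but no approximation scheme (Theorem~\ref{apx}). With three variables no constant is possible. The same holds with two variables for the shortest path and assignment problems (Theorem~\ref{nocon}). The negative results assume P$\ne$NP. Our constant is far too large for computation, so the positive result should be read as a classification.

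In Section~\ref{seclb} we show that the adversary's problem is, up to a factor of two, dual to a load balancing problem. The chosen elements are splittable jobs and the coordinates of the deviation vector are unrelated machines. In Section~\ref{secub} we round a fractional basis so that every chosen job keeps half of its assignment and every machine is overloaded by a constant factor only. For partition matroids, this step is essentially the relaxed hypergraph matching problem of Bamas, Garg and Rohwedder~\cite{BGR21}. They lose a factor $O(\log\log n)$, which a recent preprint~\cite{A26} reduces to a constant. In a general matroid, the elements of a basis cannot be drawn independently. We therefore use randomness only to sample the constraints, and choose the elements by iterative rounding.

\section{Problem formulation}

Let $\X\subseteq\{0,1\}^n$ be a set of feasible solutions and let $\alpha\in[0,1]$. Following~\cite{HKZ19}, a first stage solution $\pmb x$ may be changed into any member of
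$$\X^\alpha_{\pmb x}=\Big\{\pmb y\in\X:\ \sum_{i\in[n]}x_i(1-y_i)\le\alpha\sum_{i\in[n]}x_i\Big\}.$$
Unless stated otherwise, $\X$ consists of the characteristic vectors of the bases of a matroid of rank $m\ge1$, given by an independence oracle. The neighborhood is then described by $\pmb x\pmb y\ge\ell$, where $\ell=\lceil(1-\alpha)m\rceil$. The main examples are the \emph{selection problem} (choose $m$ out of $n$ items) and the \emph{spanning tree problem}.

We are given first stage costs $\pmb C$, nominal second stage costs $\underline{\pmb c}$, maximal deviations $\pmb d$ and a budget $\Gamma$, all rational and nonnegative. We are also given a system of linear inequalities describing a polyhedron $\V$ with $\pmb 0\in\V$. Put
$$\Q=\{\pmb\delta\in\V:\pmb 0\le\pmb\delta\le\pmb d\},\qquad \D=\{\pmb\delta\in\Q:\|\pmb\delta\|_1\le\Gamma\},\qquad \U=\underline{\pmb c}+\D .$$
The problem \textsc{Rob-Rec} asks for $\pmb x\in\X$ minimizing
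$$\Eval(\pmb x)=\pmb C\pmb x+\max_{\pmb c\in\U}\min_{\pmb y\in\X^\alpha_{\pmb x}}\pmb c\pmb y .$$
Its optimal value is denoted by $opt$. We call $\V$ \emph{pairwise} if each of its inequalities contains at most two variables. This covers~(\ref{corr}), as well as constraints such as $|\delta_i-\delta_j|\le b$ or $\delta_i+\delta_j\le b$.

For $\pmb z\ge\pmb 0$ we write $h(\pmb z)=\max_{\pmb\delta\in\D}\pmb\delta\pmb z$. This function is nondecreasing. For a vector $\pmb a$ and a set $T$ we write $a(T)=\sum_{i\in T}a_i$, and $\log$ denotes the binary logarithm.

We will use the following standard facts on matroids (see~\cite{S03}). One can separate over the base polytope $\conv\X$ in polynomial time. Each of its faces is the base polytope of a matroid, and its dimension is the number of elements minus the number of connected components of that matroid. For a positive integer $N$, the intersection of $N\cdot\conv\X$ with an integral box is an integral polytope. Each integral point of $N\cdot\conv\X$ is a sum of $N$ bases, which can be found by matroid partitioning.

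\section{The computational complexity of the problem}

Table~\ref{tab} summarizes our results. This section proves the negative ones.

\begin{table}[ht]
\centering\small
\caption{Approximability of \textsc{Rob-Rec}, assuming P$\ne$NP.}\label{tab}
\begin{tabular}{l|l|l}
 & pairwise $\V$ & three variables per constraint\\\hline
selection, general matroids & constant, at least $\eu/(\eu-1)$ & no constant\\
shortest path, assignment & no constant & no constant
\end{tabular}
\end{table}

\begin{thm}\label{apx}
Fix $\alpha\in[0,1)$. For the selection and spanning tree problems, it is NP-hard to approximate \textsc{Rob-Rec} within any constant smaller than $\eu/(\eu-1)$. This holds even if all the constraints of $\V$ have the form $\delta_j\le\delta_i$.
\end{thm}
\begin{proof}
Fix a small $\epsilon>0$ and let $\gamma=1-1/\eu+\epsilon$. Consider a set $W$, an integer $m$, and a family of subsets of $W$ of size $|W|/m$ each. Feige's reduction for maximum coverage~\cite{F98} shows that it is NP-hard to distinguish the case in which some $m$ of the sets partition $W$ from the case in which any $m$ of them cover at most $\gamma|W|$ points.

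Let $H=\max\{2m,\lceil1/\epsilon\rceil\}$ and $\Gamma=H|W|$. We have to select $m$ of the following items:
\begin{itemize}
\item a \emph{set item} for each set $S$, with $C=\underline c=0$ and $d=\Gamma$;
\item $m$ \emph{spare items}, with $C=H$ and $\underline c=d=0$;
\item $H$ \emph{point items} for each $w\in W$, with $C=\underline c=H$ and $d=\Gamma$.
\end{itemize}
The constraints say that the point items of $w$ have a common deviation $t_w$, and that $\delta_S\le t_w$ for $w\in S$.

Suppose that a partition exists and select it. The budget gives $\sum_w t_w\le|W|$, and $\delta_S$ is at most the average of $t_w$ over $S$. So the selected items have total second stage cost at most $m$. Keeping the $\ell$ cheapest of them and adding spare items, we get $opt\le\ell$.

In the other case, consider any $m$ set items. Give deviation $\tau=1/(\gamma+\epsilon)$ to them and to the point items of all points they cover, and deviation $0$ to the other items. This is feasible, as $\tau(H\gamma|W|+m)\le\Gamma$. Every recovered solution then costs at least $\tau\ell$. Any other first stage solution costs at least $H\ge\tau\ell$. Hence $opt\ge\tau\ell$. Since $\ell\ge1$, the claim for selection follows.

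For spanning trees, take a path of $m$ bundles of parallel edges. Each bundle contains a copy of every set item and one spare item, and the first bundle also contains the point items. The same argument applies.
\end{proof}

\begin{thm}\label{nocon}
Unless P=NP, \textsc{Rob-Rec} with $\alpha=0$ is not approximable within any constant
\begin{enumerate}
\item[(a)] for the selection problem, if each constraint of $\V$ has at most three variables;
\item[(b)] for the shortest path and assignment problems, if each constraint has the form $\delta_j=\beta_{ij}\delta_i$.
\end{enumerate}
\end{thm}
\begin{proof}
Given nonnegative scenarios $\pmb c^1,\dots,\pmb c^R$, the selection problem with objective $\max_k\pmb c^k\pmb x$ is not approximable within any constant unless P=NP~\cite{KKZ13}. We reduce from this problem. Let $\underline{\pmb c}=\pmb 0$ and let $\pmb d$ be large enough to be redundant. The first stage costs are $0$, except on \emph{auxiliary} elements, where they exceed the sum of all scenario costs. Such elements only supply extra variables. In all three problems $\X^0_{\pmb x}=\{\pmb x\}$.

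(a) Using auxiliary deviations $t_k$, impose $\sum_kt_k\le1$ and $\delta_i=\sum_kc_i^kt_k$ for each original item~$i$. With further auxiliary deviations for the partial sums, each constraint has at most three variables. For large $\Gamma$ we get $\Eval(\pmb x)=\max_k\pmb c^k\pmb x$ for every selection of original items.

(b) Selections correspond to paths in the acyclic digraph whose nodes record how many items have been considered and how many have been chosen. Let $c_a^k$ be the cost of arc $a$ under scenario $k$, and let $H=\max_k\sum_ac_a^k$. Replace each arc $a$ with a path of $R$ arcs $(a,1),\dots,(a,R)$. For each $k$ add two auxiliary arcs with deviations $t_k$ and $t'_k$, and impose
$$\delta_{(a,k)}=c_a^kt_k,\qquad t'_k=\Big(H-\sum_ac_a^k\Big)t_k .$$
For $\Gamma=H+1$ the budget constraint reads $\sum_kt_k\le1$, so the worst cost of a path is its largest scenario cost. The usual node splitting turns the source-sink paths of an acyclic digraph bijectively into the perfect matchings of a bipartite graph. The new edges get zero costs and no deviation, and the missing edges become auxiliary elements with no deviation. This gives the claim for assignments.
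\end{proof}

The construction in (b) also shows why scheduling is relevant. Take an element $(i,k)$ for each job $i$ and machine $k$, let its deviation be $t_k$ times the processing time, and choose one element per job. This partition matroid instance is exactly makespan minimization on unrelated machines~\cite{LST90}.

\section{Lower bounds}\label{seclb}

From now on $\X$ is the set of bases of a matroid and $\V$ is pairwise.

\subsection{Selection lower bound}

We first charge only for the part of the first stage solution that is kept. Part (a) below is a variant of the cardinality selection constraint bound of~\cite{HKZ19}. Part (b) shows that little is lost for matroids. Call $(\pmb x,\pmb z)$ \emph{admissible} if $\pmb x\in\X$, $\pmb 0\le\pmb z\le\pmb x$ and $\sum_iz_i\ge\ell$.

\begin{lem}\label{sel}
(a) Some admissible pair satisfies $\pmb C\pmb x^*+\underline{\pmb c}\pmb z^*+h(\pmb z^*)\le opt$.

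(b) Every admissible pair satisfies $\Eval(\pmb x)\le\pmb C\pmb x+\underline{\pmb c}\pmb z+h(\pmb z)+opt$.
\end{lem}
\begin{proof}
(a) Let $\pmb x^*$ be optimal. By the minimax theorem, $opt=\pmb C\pmb x^*+\underline{\pmb c}\pmb y+h(\pmb y)$ for some $\pmb y\in\conv\X^\alpha_{\pmb x^*}$. Take $z_i^*=x_i^*y_i$.

(b) Fix $\pmb c\in\U$. The $\ell$ cheapest elements of $\pmb x$ cost at most $\pmb c\pmb z\le\underline{\pmb c}\pmb z+h(\pmb z)$. Extend them to a basis using elements of a $\pmb c$-minimal basis. The added elements cost at most $\min_{\pmb y\in\X}\pmb c\pmb y\le opt$.
\end{proof}

\subsection{Load balancing lower bound}

For $i,j\in[n]$, possibly equal, consider the cone of valid inequalities that bound $\delta_i$ in terms of $\delta_j$:
$$\K_{ij}=\{(f,g,r)\ge\pmb 0:\ f\delta_i\le g\delta_j+r\ \text{ for all }\pmb\delta\in\Q\}.$$
By Farkas' lemma, membership in $\K_{ij}$ is expressed by a linear system of polynomial size with additional variables. A triple in $\K_{ij}$ can be read as processing an amount $f$ of job $i$ on machine $j$, which takes time $g$ and costs $r$. The next lemma is the only place where we need $\V$ to be pairwise. Its proof uses the familiar propagation of upper bounds through two-variable systems (see, e.g.,~\cite{HN94}).

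\begin{lem}\label{cert}
For each $\pmb z\ge\pmb 0$ there are $\pi\ge0$ and $(f_{ij},g_{ij},r_{ij})\in\K_{ij}$ such that
$$\sum_jf_{ij}=z_i\quad(i\in[n]),\qquad\sum_ig_{ij}\le\pi\quad(j\in[n]),\qquad\Gamma\pi+\sum_{i,j}r_{ij}\le2h(\pmb z).$$
\end{lem}
\begin{proof}
Let $\mathcal F$ be the polyhedron of all systems of triples from the cones $\K_{ij}$ with $\sum_jf_{ij}=z_i$ for all $i$. It is nonempty, since $(z_i,0,z_id_i)\in\K_{ii}$. Let $\mathcal T=\{\pmb t\ge\pmb 0:\|\pmb t\|_1\le\Gamma\}$. By linear programming duality, the least possible value of $\Gamma\pi+\sum r_{ij}$ is
\begin{equation}\label{mm}
\min_{\mathcal F}\max_{\pmb t\in\mathcal T}\sum_{i,j}(g_{ij}t_j+r_{ij})=\max_{\pmb t\in\mathcal T}\min_{\mathcal F}\sum_{i,j}(g_{ij}t_j+r_{ij}).
\end{equation}
Fix $\pmb t\in\mathcal T$ and define
$$\varphi_{ij}=\max\{\delta_i:\pmb\delta\in\Q,\ \delta_j\le t_j\},\qquad\hat\delta_i=\min_j\varphi_{ij}.$$
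Dualizing the constraint $\delta_j\le t_j$ gives $g\ge0$ such that $\delta_i\le\varphi_{ij}+g(\delta_j-t_j)$ on $\Q$. As $\pmb 0\in\Q$, the number $r=\varphi_{ij}-gt_j$ is nonnegative. Thus $(1,g,r)\in\K_{ij}$ and $gt_j+r=\varphi_{ij}$. Using for each $i$ only an index $j$ that attains $\hat\delta_i$, we see that the inner minimum on the right of~(\ref{mm}) is at most $\hat{\pmb\delta}\pmb z$.

It remains to show that $\hat{\pmb\delta}/2\in\D$. We have $0\le\hat\delta_i\le\varphi_{ii}\le\min\{t_i,d_i\}$, so only the inequalities of $\V$ need checking. Each has a right-hand side $b\ge0$, and those without a positive coefficient hold trivially. There are two other types.

For $a\delta_i+a'\delta_k\le b$ with $a,a'\ge0$, we have $a\hat\delta_i\le b$ and $a'\hat\delta_k\le b$, so $\hat{\pmb\delta}/2$ satisfies the inequality.

For $\delta_i\le a\delta_k+b$ with $a>0$, a vector attaining $\varphi_{ij}$ shows that $\varphi_{ij}\le a\varphi_{kj}+b$ for every $j$. Choosing $j$ with $\varphi_{kj}=\hat\delta_k$ gives $\hat\delta_i\le a\hat\delta_k+b$. Since $b\ge0$, the same holds for $\hat{\pmb\delta}/2$.
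\end{proof}

For fixed $\pi\ge0$, we are led to the following linear program:
\begin{equation}\label{lp}
\begin{array}{lll}
\min&\pmb C\pmb x+\underline{\pmb c}\pmb z+\Gamma\pi+\sum_{i,j}r_{ij}\\
&z_i=\sum_jf_{ij}\le x_i&i\in[n]\\
&\sum_iz_i\ge\ell\\
&\sum_ig_{ij}\le\pi&j\in[n]\\
&g_{ij}\le\pi x_i,\quad(f_{ij},g_{ij},r_{ij})\in\K_{ij}&i,j\in[n]\\
&\pmb x\in\conv\X
\end{array}
\end{equation}
Enumerating the dual variable of the budget goes back to~\cite{BS03}. The constraints $g_{ij}\le\pi x_i$ play the role of the pruning of long jobs in~\cite{LST90}.

\begin{lem}\label{lplem}
In polynomial time one can find $\pi\ge0$ and a solution to~(\ref{lp}) of value at most $4\,opt$.
\end{lem}
\begin{proof}
Take $(\pmb x^*,\pmb z^*)$ from Lemma~\ref{sel}(a). If we fix $\pmb x=\pmb x^*$ and let $\pi\ge0$ vary, then~(\ref{lp}) is again a linear program. Apply Lemma~\ref{cert} to $\pmb z^*$ and replace the triples of every $i$ with $z_i^*=0$ by zeros. This gives a feasible solution of value at most $2\,opt$. Some optimal solution has polynomial encoding length, so its $\pi$ is $0$ or lies in $[2^{-b},2^b]$, where $b$ is polynomial in the input size. Rounding $\pi$ up to a power of two preserves feasibility and at most doubles the value. It thus suffices to solve~(\ref{lp}) for $\pi\in\{0,2^{-b},2^{-b+1},\dots,2^b\}$.
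\end{proof}

\section{Upper bounds and approximate solutions}\label{secub}

We now round a solution to~(\ref{lp}). We replace $\pmb x$ with a union of $N$ bases and halve this union repeatedly, with summable relative errors. Sampling the resources, and iterating such reductions, are ideas of Bansal and Sviridenko~\cite{BS06} and Feige~\cite{F08}.

\subsection{Halving a union of bases}

In this subsection $E$ is a disjoint union of $N$ bases of a matroid, $\pmb\kappa$ is a cost vector on $E$, and $N$ is a power of two exceeding a sufficiently large absolute constant. We put $\eta=N^{-1/30}$.

The first lemma is a case of the known matroid version of the Beck--Fiala theorem~\cite{KLS12,BLRT26}. We include the short proof.

\begin{lem}\label{bf}
Let $A$ be a nonnegative matrix with columns indexed by $E$ and column sums at most $t$. In polynomial time one can find a disjoint union $E'\subseteq E$ of $N/2$ bases such that $\kappa(E')\le\kappa(E)/2$ and $|a(E')-a(E)/2|\le2t$ for each row $\pmb a$ of $A$.
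\end{lem}
\begin{proof}
By the matroid union theorem, the candidates for $E'$ are the bases of a matroid. Its base polytope $P$ contains $\pmb y=(\frac12,\dots,\frac12)$. While the set $F$ of fractional coordinates of $\pmb y$ is nonempty, call a row \emph{active} if $a(F)>2t$. Fewer than $|F|/2$ rows are active. Consider the points of $P$ that agree with $\pmb y$ outside $F$ and in the values of the active rows, and replace $\pmb y$ with a cheapest vertex of this polytope.

Suppose that all coordinates in $F$ stay fractional. In the matroid of the minimal face of $P$ containing $\pmb y$, each element of $F$ then lies in a component of size at least two. So this face has dimension at least $|F|/2$, and the coordinates outside $F$ are constant on it. The active rows are too few to make $\pmb y$ a vertex, a contradiction. Hence $F$ shrinks in every iteration. A row keeps its value while it is active and changes by at most $2t$ afterwards.
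\end{proof}

Now let $\Omega$ be a finite set of \emph{points} with measures $\mu(\omega)\le1$. The measures are multiples of $1/p_0$, where $p_0\ge N$ is a power of two. Each $e\in E$ has a set $S_e\subseteq\Omega$. For $T\subseteq E$ write $\deg_T(\omega)=|\{e\in T:\omega\in S_e\}|$, and assume that
\begin{equation}\label{sys}
\mu(S_e)\le1\quad(e\in E),\qquad\deg_E(\omega)\le2N\quad(\omega\in\Omega).
\end{equation}
Running times may depend polynomially on $p_0$. We would like to halve all the degrees, but an element may have too many points for Lemma~\ref{bf} to be useful. We therefore sample the points, in the manner of~\cite{BL06,BST19}.

We need the algorithmic local lemma. Suppose that each event $B$ of a finite family, determined by independent random variables, has a weight $\xi_B\in(0,1)$ with $\Pr(B)\le\xi_B\prod_{B'}(1-\xi_{B'})$. Here $B'$ ranges over the other events of the family that share a variable with $B$. Then the algorithm of Moser and Tardos~\cite{MT10} avoids all these events after at most $\sum_B\xi_B/(1-\xi_B)$ resamplings in expectation. Any further event $B$ holds for its output with probability at most $\Pr(B)\prod_{B'}(1-\xi_{B'})^{-1}$~\cite{HSS11}.

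\begin{lem}\label{sample}
Given thresholds $\theta_\omega\ge0$, let $Z(T)=\{\omega:\deg_T(\omega)>\theta_\omega\}$. In expected polynomial time one can find a number $0<p\le\sqrt N$ and a multiset $Y$ of points such that $|Y\cap S_e|\le2p$ for all $e\in E$ and, with probability at least $1/2$,
\begin{equation}\label{net}
\mu(Z(T))\le\frac{|Y\cap Z(T)|}{p}+\eta^6|T|\qquad\text{for all }T\subseteq E.
\end{equation}
Intersections with $Y$ are counted with multiplicities.
\end{lem}
\begin{proof}
Start with $p=p_0$ and $p_0\mu(\omega)$ copies of each $\omega$. While $p>\sqrt N$, we replace $(Y,p)$ with $(Y',p/2)$ as follows, assuming inductively that $|Y\cap S_e|\le2p$ for all $e$.

Join two elements of $E$ if their sets share a point of $Y$. Closed neighborhoods in this graph have size at most $\Delta=4pN$, so each element lies in at most $\Delta^{2k}$ connected sets of size $k$. Put each member of $Y$ into $Y'$ independently with probability $1/2$. For a connected set $T$ of size $k$, let $B_T$ be the event that
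$$\Big||Y'\cap W|-\tfrac12|Y\cap W|\Big|>k\sqrt{10p\ln\Delta}\qquad\text{for }W=Z(T)\text{ or for }W=\bigcup_{e\in T}S_e .$$
The second set contains the first and has at most $2pk$ members of $Y$. By Hoeffding's inequality, $\Pr(B_T)\le4\Delta^{-10k}\le\Delta^{-9k}$.

Give $B_T$ the weight $\xi_T=\Delta^{-6k}$. If $B_{T'}$ shares a variable with $B_T$, then $T'$ meets the closed neighborhood of $T$. The weights of these events sum to at most $k\Delta\sum_{k'\ge1}\Delta^{-4k'}\le2k\Delta^{-3}$. Hence $\prod_{T'}(1-\xi_{T'})\ge2^{-k}$ and $\Pr(B_T)\le\xi_T\prod_{T'}(1-\xi_{T'})$.

Let $k_0\ge1$ be the least integer with $\Delta^{k_0}\ge|E|p_0$. There are polynomially many events with $|T|\le k_0$, and we avoid them by the Moser--Tardos algorithm. Any other $B_T$ then holds with probability at most $\xi_T$. So the probability that some event holds is at most $|E|\sum_{k>k_0}\Delta^{-4k}\le1/p_0$. There are at most $\log p_0$ rounds, and with probability at least $1/2$ no event holds in any of them.

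For an arbitrary $T$, each point of $Y$ belongs to the sets of at most one component of $T$. Thus $Y\cap Z(T)$ is the disjoint union of the corresponding multisets for the components. If no event holds, a round therefore changes $|Y\cap Z(T)|/p$ by at most $\epsilon_p|T|$, where $\epsilon_p=2\sqrt{10\ln(4pN)/p}$. Summing over the powers of two $p>\sqrt N$ gives
$$\sum_p\epsilon_p=O(N^{-1/4}\sqrt{\ln N})\le N^{-1/5}=\eta^6,$$
which proves~(\ref{net}). The events for singletons are always avoided, so $|Y\cap S_e|/p\le1+\eta^6\le2$ throughout.
\end{proof}

The next lemma shows that halving the degrees on the sample is enough, provided that every element gives up a small part of its set.

\begin{lem}\label{half}
Assume~(\ref{sys}) and let $A$ be a nonnegative matrix with column sums at most $3$. In expected polynomial time one can find a disjoint union $E'\subseteq E$ of $N/2$ bases and sets $S'_e\subseteq S_e$, $e\in E'$, such that
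\begin{enumerate}
\item[(a)] $\kappa(E')\le\kappa(E)/2$, and $|a(E')-a(E)/2|\le6\sqrt N$ for each row $\pmb a$ of $A$;
\item[(b)] $\mu(S_e\setminus S'_e)\le\eta$ for each $e\in E'$;
\item[(c)] each point $\omega$ lies in at most $\deg_E(\omega)/2+\eta N$ of the sets $S'_e$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $q=1/(\eta^4N)<1$ and apply Lemma~\ref{sample} with $\theta_\omega=q(\deg_E(\omega)+\eta N)/2$. Suppose for now that~(\ref{net}) holds. For each $\omega\in Y$, append to $A$ the characteristic vector of $\{e:\omega\in S_e\}$. The column sums are now at most $2p+3\le3\sqrt N$. Lemma~\ref{bf} gives a set $E'$ satisfying (a) and
\begin{equation}\label{onY}
\deg_{E'}(\omega)\le\deg_E(\omega)/2+6\sqrt N\le\deg_E(\omega)/2+\eta N/4\qquad(\omega\in Y).
\end{equation}

For $T\subseteq E'$ define the set of overloaded points
$$\Lambda(T)=\{\omega:\deg_T(\omega)>\deg_E(\omega)/2+\eta N\}.$$
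To bound its measure, let $T'$ contain each element of $T$ independently with probability $q$. The variable $\deg_{T'}(\omega)$ has mean $q\deg_T(\omega)$ and variance at most $q\deg_T(\omega)\le2qN$. If $\omega\in\Lambda(T)$, the mean exceeds $\theta_\omega+q\eta N/2$. If $\omega\in Y$, it is at most $\theta_\omega-q\eta N/4$ by~(\ref{onY}). Chebyshev's inequality yields
\begin{align*}
\Pr(\omega\notin Z(T'))&\le8\eta^2\le1/2&&\text{for }\omega\in\Lambda(T),\\
\Pr(\omega\in Z(T'))&\le16\eta^2\deg_T(\omega)/N&&\text{for }\omega\in Y.
\end{align*}
Apply~(\ref{net}) to $T'$ and take expectations. Since $\sum_{\omega\in Y}\deg_T(\omega)\le2p|T|$, we obtain
$$\tfrac12\mu(\Lambda(T))\le32\eta^2|T|/N+\eta^6q|T|=33\eta^2|T|/N .$$
Consequently,
$$\sum_{e\in T}\mu(S_e\cap\Lambda(T))\le2N\mu(\Lambda(T))\le132\eta^2|T|\le\eta|T|.$$
So every nonempty $T\subseteq E'$ contains an element $e$ with $\mu(S_e\cap\Lambda(T))\le\eta$.

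Starting from $T=E'$, repeatedly choose such an $e$, set $S'_e=S_e\setminus\Lambda(T)$, and remove $e$ from $T$. This gives (b). For (c), consider the first moment at which $\omega$ is put into some $S'_e$. Then $\omega\notin\Lambda(T)$, and all the elements that will keep $\omega$ belong to $T$.

If at some step no suitable $e$ exists, then~(\ref{net}) has failed and we start again. The expected number of attempts is at most two.
\end{proof}

\subsection{Rounding a fractional basis}

In the following theorem, job $i$ places a fraction $w_{ij}$ of its work on machine $j$, where this work takes time $v_{ij}$.

\begin{thm}\label{round}
There is an absolute constant $K$ with the following property. Let $\pmb x\in\conv\X$, $\pmb\kappa\ge\pmb 0$, $\pmb s\in[0,1]^n$, and let $w_{ij},v_{ij}\ge0$ satisfy
$$\sum_jw_{ij}=1,\qquad v_{ij}\le\pi,\qquad\sum_ix_iv_{ij}\le\pi\qquad(i,j\in[n]).$$
In expected polynomial time one can find a basis $B$ in the support of $\pmb x$ and sets $J_i\subseteq[n]$, $i\in B$, such that $\kappa(B)\le K\pmb\kappa\pmb x$, $s(B)\ge\pmb s\pmb x-\frac12$, and
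$$\sum_{j\in J_i}w_{ij}\ge\tfrac12\quad(i\in B),\qquad\sum_{i\in B:\,j\in J_i}v_{ij}\le K\pi\quad(j\in[n]).$$
\end{thm}
\begin{proof}
Fix a power of two $N_0$ so large that Lemma~\ref{half} holds for $N>N_0$, and that the sum of $4N^{-1/30}\log N$ over all powers of two $N>N_0$ is at most $1/16$.

\emph{Step 1: copies.} Let $N_1$ be the least power of two with $N_1\ge\max\{4n,N_0\}$. Find an integral $\pmb u\in N_1\cdot\conv\X$ with $\lfloor N_1x_i\rfloor\le u_i\le\lceil N_1x_i\rceil$ and $\pmb\kappa\pmb u\le N_1\pmb\kappa\pmb x$. Let $E$ contain $u_i$ parallel copies of each $i$, which inherit its data. Then $E$ is a disjoint union of $N_1$ bases, and
$$\kappa(E)\le N_1\pmb\kappa\pmb x,\qquad s(E)\ge N_1(\pmb s\pmb x-\tfrac14),\qquad\sum_{e\in E}v_{ej}\le2N_1\pi .$$

\emph{Step 2: slots and points.} As in~\cite{ST93}, for each machine $j$ sort $E$ by nonincreasing $v_{ej}$ and cut the list into consecutive \emph{slots} of $N_1$ elements. The largest time in the first slot is at most $\pi$. In any other slot it is at most the average time in the preceding one. So the largest times of the slots of $j$ sum to at most $3\pi$.

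The points are the pairs $(b,\sigma)$, where $b$ is a slot of some machine and $\sigma\in\{0,\dots,\log N_1\}$. Let $\mu(b,\sigma)=2^{-\sigma}$ and $p_0=N_1$. For each $j$ with $w_{ej}\ge1/N_1$, put into $S_e$ the point $(b,\sigma)$ for which $b$ is the slot of $j$ containing $e$ and $2^{-\sigma}\le w_{ej}<2^{1-\sigma}$. The weights $w_{ej}$ ignored in this way sum to at most $1/4$, and $\mu(S_e)\le1$.

As in~\cite{BGR21}, a slot will go to the elements that value it most. Accordingly, define the \emph{load} of $e$ as
$$L(e)=\sum_{(b,\sigma)\in S_e}2^{-\sigma}\sum_{\tau\le\sigma}\deg_E(b,\tau).$$
Initially all degrees and loads are at most $N_1$, because a slot has $N_1$ elements.

\emph{Step 3: halving.} Start with $N=N_1$. While $N>N_0$, we halve $E$ and $N$, keeping all degrees and loads at most $2N$. Call a term of $L(e)$ \emph{far} if $\tau<\sigma-\log N$, and \emph{near} otherwise. Lemma~\ref{half}(c) will control the near terms. There may be too many far terms for this, so we control them through the matrix $A$.

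For $e,e'\in E$, let $A_{ee'}$ be the sum of $2^{-\sigma}$ over those $(b,\sigma)\in S_e$ for which $S_{e'}$ contains a point $(b,\tau)$ with $\tau<\sigma-\log N$. Each set has at most one point per slot, so row $e$ sums to the far part of $L(e)$. Column $e'$ sums to
$$\sum_{(b,\tau)\in S_{e'}}\ \sum_{\sigma>\tau+\log N}2^{-\sigma}\deg_E(b,\sigma)\le\sum_{(b,\tau)\in S_{e'}}\frac{2^{-\tau}}{N}\cdot2N\le2 .$$
Append the row $\pmb s$ and apply Lemma~\ref{half}. Let $L'(e)$ be the load defined by $E'$ and the sets $S'_e$. By (a), its far part is at most half of the old far part plus $6\sqrt N$. By (c), its near part is at most half of the old near part plus $\eta N(1+\log N)$. Thus
$$L'(e)\le L(e)/2+2\eta N\log N .$$
Replace $E$, $S_e$ and $N$ with $E'$, $S'_e$ and $N/2$.

In one round $\kappa(E)/N$ does not increase. The ratios $\deg_E(\omega)/N$ and $L(e)/N$ increase by at most $2\eta$ and $4\eta\log N$, respectively. The quantities $s(E)/N$ and $\mu(S_e)$ decrease by at most $12/\sqrt N$ and $\eta$. All four changes are at most $4\eta\log N$, so each totals at most $1/16$ over all rounds. In particular, degrees and loads stay at most $2N$.

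\emph{Step 4: the basis.} Now $N=N_0$. Delete from all sets, simultaneously, the points $(b,\sigma)$ with $\sum_{\tau\le\sigma}\deg_E(b,\tau)>32N_0$. Since $L(e)\le2N_0$, each $S_e$ loses measure at most $1/16$. By considering the largest $\sigma$ that survives in a slot, we see that at most $32N_0$ elements keep a point in that slot.

Let $J_e$ be the set of machines whose points remain in $S_e$. Each weight $w_{ej}$ is less than twice the measure of its point, so
$$\sum_{j\in J_e}w_{ej}\ge1-\tfrac14-2\big(\tfrac1{16}+\tfrac1{16}\big)=\tfrac12 .$$
By Step 2, $\sum_{e\in E:\,j\in J_e}v_{ej}\le32N_0\cdot3\pi$ for each $j$. Partition $E$ into $N_0$ bases and let $B$ be one with the largest $s(B)$. It contains at most one copy of each original element. We have $s(B)\ge\pmb s\pmb x-\frac14-\frac1{16}$ and $\kappa(B)\le\kappa(E)\le N_0\pmb\kappa\pmb x$. The theorem holds with $K=96N_0$.
\end{proof}

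\subsection{The approximation algorithm}

\begin{thm}\label{main}
There is an algorithm which, for every matroid, every pairwise $\V$ and every $\alpha\in[0,1]$, runs in expected polynomial time and returns $\hat{\pmb x}\in\X$ with $\Eval(\hat{\pmb x})\le(16K+1)\,opt$.
\end{thm}
\begin{proof}
Take the solution to~(\ref{lp}) given by Lemma~\ref{lplem}. For $x_i>0$ put
$$s_i=\frac{z_i}{x_i},\qquad v_{ij}=\frac{g_{ij}}{x_i},\qquad\bar r_i=\frac1{x_i}\sum_jr_{ij},\qquad\kappa_i=C_i+\underline c_is_i+\bar r_i,$$
and let these numbers be $0$ if $x_i=0$. Let $w_{ij}=f_{ij}/z_i$ if $z_i>0$, and $w_{ij}=1/n$ otherwise. Then $\pmb s\pmb x\ge\ell$ and $\pmb\kappa\pmb x+\Gamma\pi\le4\,opt$. Apply Theorem~\ref{round} and let $\hat{\pmb x}$ be the characteristic vector of $B$. Define $\hat z_i=\min\{1,2s_i\}$ for $i\in B$, and $\hat z_i=0$ otherwise.

We first check that $(\hat{\pmb x},\hat{\pmb z})$ is admissible. Let $k$ be the number of $i\in B$ with $s_i\ge1/2$. If $k\ge\ell$, there is nothing to prove. Otherwise $k\le\ell-1$, and
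$$\sum_i\hat z_i\ge k+2(s(B)-k)\ge2\ell-1-k\ge\ell .$$

Now let $\pmb\delta\in\D$. The definition of $\K_{ij}$ gives $s_iw_{ij}\delta_i\le v_{ij}\delta_j+r_{ij}/x_i$ for $i\in B$. Summing over $i\in B$ and $j\in J_i$, we get
$$\frac12\sum_{i\in B}s_i\delta_i\le K\pi\sum_j\delta_j+\bar r(B)\le K\Gamma\pi+\bar r(B).$$
Hence $h(\hat{\pmb z})\le4K\Gamma\pi+4\bar r(B)$, and so
$$\pmb C\hat{\pmb x}+\underline{\pmb c}\hat{\pmb z}+h(\hat{\pmb z})\le4\kappa(B)+4K\Gamma\pi\le4K(\pmb\kappa\pmb x+\Gamma\pi)\le16K\,opt .$$
Lemma~\ref{sel}(b) completes the proof.
\end{proof}

The recovery constraint is not relaxed in Theorem~\ref{main}. For $\alpha=0$ and $\pmb C=\pmb 0$, the theorem gives a constant ratio for the single-stage min-max problem on any matroid under the same uncertainty sets.

\section{Conclusions}

The correlation constraints suggested in~\cite{HKZ19} turn the recoverable selection problem from a polynomially solvable problem into one without an approximation scheme. On matroids, however, any number of two-variable constraints still allows a constant ratio. This fails for three variables, and it fails for paths and assignments.

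The best ratio remains unknown. The constant $N_0$ in our proof has hundreds of binary digits, while the lower bound is only $\eu/(\eu-1)$. It would be useful to have a rounding procedure for~(\ref{lp}) with a small constant, preferably a deterministic one. Since the problem contains makespan minimization on unrelated machines, a ratio below $2$ for all matroids would also improve on the guarantee of~\cite{LST90}.

\begin{thebibliography}{99}\small
\bibitem{BGR21} \'E. Bamas, P. Garg, L. Rohwedder. The submodular Santa Claus problem in the restricted assignment case. ICALP 2021; arXiv:2011.06939.
\bibitem{BST19} N. Bansal, O. Svensson, L. Trevisan. New notions and constructions of sparsification for graphs and hypergraphs. FOCS 2019.
\bibitem{BS06} N. Bansal, M. Sviridenko. The Santa Claus problem. STOC 2006.
\bibitem{BLRT26} K. B\'erczi, S. Liu, V. Reis, J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983, 2026.
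\bibitem{BS03} D. Bertsimas, M. Sim. Robust discrete optimization and network flows. \emph{Math. Program.} 98, 2003.
\bibitem{BL06} Y. Bilu, N. Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26, 2006.
\bibitem{CGKZ18} A. Chassein, M. Goerigk, A. Kasperski, P. Zieli\'nski. On recoverable and two-stage robust selection problems with budgeted uncertainty. \emph{European J. Oper. Res.} 265, 2018.
\bibitem{A26} Constant-factor approximation for generalized max-min degree arborescence in quasi-polynomial time. Preprint, arXiv:2612.27203, 2026.
\bibitem{E19} K. Elbassioni. Some black-box reductions for objective-robust discrete optimization problems based on their LP-relaxations. arXiv:1907.06786, 2019.
\bibitem{F98} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
\bibitem{F08} U. Feige. On allocations that maximize fairness. SODA 2008.
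\bibitem{HSS11} B. Haeupler, B. Saha, A. Srinivasan. New constructive aspects of the Lov\'asz local lemma. \emph{J. ACM} 58, 2011.
\bibitem{HN94} D. Hochbaum, J. Naor. Simple and fast algorithms for linear and integer programs with two variables per inequality. \emph{SIAM J. Comput.} 23, 1994.
\bibitem{HKZ17} M. Hradovich, A. Kasperski, P. Zieli\'nski. Recoverable robust spanning tree problem under interval uncertainty representations. \emph{J. Comb. Optim.} 34, 2017.
\bibitem{HKZ19} M. Hradovich, A. Kasperski, P. Zieli\'nski. Robust recoverable 0-1 optimization problems under polyhedral uncertainty. \emph{European J. Oper. Res.} 278, 2019; arXiv:1811.06719.
\bibitem{KKZ13} A. Kasperski, A. Kurpisz, P. Zieli\'nski. Approximating the min-max (regret) selecting items problem. \emph{Inform. Process. Lett.} 113, 2013.
\bibitem{KLS12} T. Kir\'aly, L. C. Lau, M. Singh. Degree bounded matroids and submodular flows. \emph{Combinatorica} 32, 2012.
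\bibitem{LST90} J. K. Lenstra, D. Shmoys, \'E. Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Program.} 46, 1990.
\bibitem{MT10} R. Moser, G. Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM} 57, 2010.
\bibitem{S03} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{ST93} D. Shmoys, \'E. Tardos. An approximation algorithm for the generalized assignment problem. \emph{Math. Program.} 62, 1993.
\end{thebibliography}

\end{document}
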